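# Implicit Regularization without Saturation for Multiple Passes SGM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stochastic gradient method, with multiple passes over the data, for linearly parameterized functions and convex Lipschitz losses. We bound its excess risk from above and from below by that of the subgradient flow of the expected risk, without any smoothness assumption. The flow replaces the Tikhonov approximation error in the main theorems of Lin, Camoriano and Rosasco. As a consequence, their rate $m^{-\beta/(\beta+1)}$ extends from $\beta\le1$ to every $\beta>0$, and the logarithmic factor disappears. The bound is minimax optimal for every decay of the flow, and a stopping rule attains it without validation data. On some hinge loss problems it gives the rate $1/m$, while Tikhonov regularization cannot improve on $1/\sqrt m$ with any penalty parameter.

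## 1 Introduction

The stochastic gradient method (SGM) is commonly run for several passes over a sample, with neither penalty nor constraint. Lin, Camoriano and Rosasco [13] explained why this can work: the sum $s_t$ of the step-sizes acts as the inverse of a Tikhonov parameter. Their bounds add a sample error, a computational error and the approximation error $\mathcal D(1/s_t)$ of Tikhonov regularization. When $\mathcal D(\lambda)=O(\lambda^\beta)$ with $\beta\le 1$, they obtain from $m$ points the rate $m^{-\beta/(\beta+1)}\log m$ for smooth losses, and $m^{-\beta/(2\beta+1)}\log m$ for non-smooth ones.

Later work improved the sample error. Lei, Hu and Tang [9], extending [10], obtained the exponent $\beta/(\beta+1)$ without smoothness and with high probability, as well as capacity dependent rates. Batch methods are treated in [1, 17, 19, 20]. These results still measure the bias by $\mathcal D$, or by the norm of a fixed comparator. Such a measure *saturates*: unless $0$ is a minimizer, $\mathcal D(1/s)$ cannot decay faster than $1/s$. The resulting capacity independent rates therefore stop at $m^{-1/2}$. For least squares, spectral arguments show that gradient methods have no such limitation [14, 24], but these arguments need a linear iteration.

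In this paper we identify the bias of SGM for every convex Lipschitz loss. It is the excess risk of the subgradient flow of the expected risk at time about $s_t$. This quantity is never larger than the approximation error, can decay at any polynomial rate, and can vanish in finite time. It enters our upper and lower bounds with leading constant one. We also give a capacity dependent refinement, an adaptive stopping rule, a matching minimax bound, and a separation from Tikhonov regularization.

Section 2 fixes the setting. Section 3 contains the results and their relation to earlier work. All proofs are in the appendices.

**Notation.** We write $[m]=\{1,\dots,m\}$. The letters $C,c$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$. Constants in $O(\cdot)$ may depend on the parameters in the assumptions, but not on $m$ or $\delta$. For a confidence parameter $\delta\in(0,1)$ we set $\nu=\log(9/\delta)$.

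## 2 Learning with SGM

**Learning Setting.** Let $\rho$ be a probability measure on $X\times Y$, with $Y\subseteq\mathbb R$, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be an i.i.d. sample from it. Let $\Phi$ be a measurable map from $X$ to a separable Hilbert space $\mathcal F$. For a measurable loss $V\ge0$, the expected and empirical risks are
$$\mathcal E(w)=\int V(y,\langle w,\Phi(x)\rangle)\,d\rho,\qquad \mathcal E_{\mathbf z}(w)=\frac1m\sum_{i=1}^mV(y_i,\langle w,\Phi(x_i)\rangle).$$
The infimum $\mathcal E_*=\inf_{\mathcal F}\mathcal E$ need not be attained. The basic assumption of [13] is in force throughout.

**Assumption 1.** For all $x$ and $y$, $\|\Phi(x)\|\le\kappa$, $V(y,0)\le|V|_0$, and $V(y,\cdot)$ is convex with left derivative satisfying $|V'_-(y,\cdot)|\le a_0$.

Both risks are then convex and $G$-Lipschitz, where $G=a_0\kappa$.

**Stochastic Gradient Method.** The iteration is that of [13]. A *pass* means $m$ iterations.

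**Algorithm 1.** Let $j_1,j_2,\dots$ be i.i.d. uniform on $[m]$ and independent of $\mathbf z$. Given deterministic step-sizes $\eta_k>0$, set $w_1=0$ and
$$w_{k+1}=w_k-\eta_kg_k,\qquad g_k=V'_-(y_{j_k},\langle w_k,\Phi(x_{j_k})\rangle)\,\Phi(x_{j_k}).$$

Write $s_t=\sum_{k\le t}\eta_k$ and $q_t=\sum_{k\le t}\eta_k^2$, with $s_0=0$, and let
$$\overline w_{n:t}=\frac{1}{s_t-s_{n-1}}\sum_{k=n}^t\eta_kw_k .$$
For $\gamma\in(0,1/2]$, the *tail average* is $\widehat w_t=\overline w_{n:t}$, where $n$ is the first index with $s_n>(1-\gamma)s_t$. Outside Theorem 1 we take $\gamma=1/2$.

**Population Flow.** Let $u$ be the unique solution of
$$u'(s)\in-\partial\mathcal E(u(s)),\qquad u(0)=0,$$
where $u'$ is the right derivative (see Appendix A). The *bias* is the non-increasing function
$$B(s)=\mathcal E(u(s))-\mathcal E_* .$$
It depends only on $(\rho,V,\Phi)$, as does the approximation error of [13],
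$$\mathcal D(\lambda)=\inf_{w\in\mathcal F}\Big\{\mathcal E(w)+\frac\lambda2\|w\|^2\Big\}-\mathcal E_* .$$

## 3 Implicit Regularization without Saturation

### 3.1 Finite Sample Bounds for Convex Loss Functions

Our main result needs nothing beyond Assumption 1.

**Theorem 1.** *Let the step-sizes be non-increasing, and fix $t\in\mathbb N$, $\gamma\in(0,1/2]$ and $\delta\in(0,1)$. Set*
$$\mathcal R_t=\frac{G^2\nu}{\gamma}\Big(\frac{s_t}{m}+\frac{q_t}{s_t}\Big),\qquad \Lambda_t=\eta_t+\sum_{k=1}^{t-1}\frac{\eta_k^2}{s_t-s_k}.$$
*With probability at least $1-\delta$,*
$$\mathcal E(\widehat w_t)-\mathcal E_*\le B((1-\gamma)s_t)+C\mathcal R_t \tag{1}$$
*and*
$$B((1+\gamma)s_t)-C\mathcal R_t\ \le\ \mathcal E(w_t)-\mathcal E_*\ \le\ B((1-\gamma)s_t)+C\mathcal R_t+G^2\Lambda_t. \tag{2}$$
*The same bounds hold in expectation, with $\nu$ replaced by $1$.*

Explicit rates follow from a decay condition on the bias, whose exponent is not restricted to $(0,1]$.

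**Assumption 2.** For some $\beta>0$ and $c_\beta>0$, $B(s)\le c_\beta s^{-\beta}$ for all $s>0$.

This condition follows from the one in [13], and from two other standard regularity conditions.

**Proposition 1.**

*(a) $B(s)\le\mathcal D(1/s)$ for all $s>0$.*

*(b) Suppose that the set $W_*$ of minimizers of $\mathcal E$ is non-empty, and that for some $\mu>0$, $\mathcal E(w)-\mathcal E_*\ge\mu\operatorname{dist}(w,W_*)^p$ whenever $\|w\|\le2\operatorname{dist}(0,W_*)$. If $p>2$, Assumption 2 holds with $\beta=p/(p-2)$. If $p=2$, then $B(s)\le B(0)e^{-\mu s}$.*

*(c) Let $V(y,a)=|y-a|$ and $y=\langle w_*,\Phi(x)\rangle+\zeta$, where $\zeta$ is independent of $x$ and uniform on $[-M,M]$, with $M\ge\kappa(\|w_*\|+1)$. Let $\Sigma=\mathbb E[\Phi(x)\otimes\Phi(x)]$. If $w_*$ lies in the range of $\Sigma^{(\beta-1)/2}$ for some $\beta\ge1$, Assumption 2 holds with this $\beta$.*

**Remark 1 (Comparison with [13]).** We have $q_t/s_t\le\Lambda_t$, $s_t-s_k\ge\eta_t(t-k)$ and $s_t\ge t\eta_t$. Together with (a), this shows that (2) implies the last iterate bound of [13, Theorem 2], without its smoothness assumption or step-size restriction. The bound for the full average $\overline w_{1:t}$ is recovered in Appendix C.

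The gain comes from replacing $\mathcal D$. By concavity, $\mathcal D(1/s)\ge\mathcal D(1)/s$ for $s\ge1$, whereas $B$ has no such floor. Discarding the early iterates matters here. For $\mathcal E(w)=|1-w|$ and $s\ge1$ we have $B(s)=0$, but the average of the flow over $[0,s]$ has excess risk $1/(2s)$.

Either the number of passes or the step-size can serve as the regularization parameter.

**Corollary 1.** *Under Assumption 2, let $\eta_k=1/m$ and run $\lceil m^{1/(\beta+1)}\rceil$ passes. With probability at least $1-\delta$, both $w=\widehat w_t$ and $w=w_t$ satisfy*
$$\mathcal E(w)-\mathcal E_*=O\big(\nu\,m^{-\beta/(\beta+1)}\big). \tag{3}$$

**Corollary 2.** *Under Assumption 2, let $t=m$ and $\eta=m^{-\beta/(\beta+1)}$. With probability at least $1-\delta$, (3) holds for $\widehat w_t$ if $\eta_k=\eta$, and for $w_t$ if $\eta_k=\eta(m-k+1)/m$.*

For $\beta>1$ these rates are faster than $m^{-1/2}$, although no separate variance or capacity condition is imposed.

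**Remark 2 (Exact Learning Curve).** Suppose $B(s)\sim c_\beta s^{-\beta}$ as $s\to\infty$. Run $P$ passes with $\eta_k=1/m$, where $P\to\infty$ and $P=o(m^{1/(\beta+1)})$. Letting first $m\to\infty$ and then $\gamma\to0$ in (2) gives $\mathbb E[\mathcal E(w_t)]-\mathcal E_*\sim c_\beta P^{-\beta}$.

### 3.2 Capacity Dependent Bounds

The sample error $G^2s_t/m$ can be reduced when the expected risk is curved near the flow. The loss may still be non-smooth.

**Assumption 3.** There are a bounded positive semi-definite operator $H$ and $r_0>0$ such that
$$\mathcal E(u(s)+h)\ge\mathcal E(u(s))-\langle u'(s),h\rangle+\langle Hh,h\rangle\qquad\text{for all } s\ge0,\ \|h\|\le r_0 .$$

The associated effective dimension is
$$\mathcal N(s)=a_0^2\,\mathbb E\langle\Phi(x),(H+s^{-1}I)^{-1}\Phi(x)\rangle\le G^2s .$$

**Theorem 2.** *Let Assumption 3 hold, let the step-sizes be non-increasing, and set*
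$$\epsilon_t=B(s_t/2)+\Big(\frac{\mathcal N(s_t)}m+\frac{G^2q_t}{s_t}\Big)\nu+\frac{G^2s_t\nu^2}{m^2}.$$
*If $s_t\epsilon_t\le c\,r_0^2$, then $\mathcal E(\widehat w_t)-\mathcal E_*\lesssim\epsilon_t$ with probability at least $1-\delta$.*

**Corollary 3.** *Let Assumptions 2 and 3 hold with $\beta>1$, and let $\mathcal N(s)=O(s^\alpha)$ for $s\ge1$, where $\alpha\in[0,1]$. Take $\eta_k=1/m$ and run $\lceil m^{1/(\beta+\alpha)}\rceil$ passes. For each $\delta$ and all large enough $m$, with probability at least $1-\delta$,*
$$\mathcal E(\widehat w_t)-\mathcal E_*=O\big(\nu^2m^{-\beta/(\beta+\alpha)}\big).$$

This is the exponent known for least squares [14]. It applies, for instance, to the absolute loss in Proposition 1(c) when the eigenvalues of $\Sigma$ are $O(j^{-1/\alpha})$ with $0<\alpha<1$.

### 3.3 A Data-Driven Stopping Rule

The choices above depend on the unknown bias, and online tuning was raised as a question in [13]. The next rule uses only the subgradients that the iteration already computes.

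**Algorithm 2.** Set $\varepsilon=16G\sqrt{\nu/m}$. Run Algorithm 1 in consecutive stages $\ell=1,2,\dots$, where stage $\ell$ consists of $\ell$ passes with step-size $2^{\ell-1}/(\ell m)$. Stop after the first stage in which the mean of the vectors $g_k$ has norm at most $3\varepsilon$. Return the mean $\widetilde w$ of the iterates $w_k$ of that stage.

**Theorem 3.** *With probability at least $1-\delta$, Algorithm 2 stops after at most $C\log^2(2+|V|_0m/G^2)$ passes, and*
$$\mathcal E(\widetilde w)-\mathcal E_*\lesssim\inf_{s\ge1}\Big\{B(s)+\frac{G^2\nu s}{m}\Big\}.$$

Thus a single procedure attains (3) for every $\beta>0$.

### 3.4 Lower Bounds

The trade-off between $B(s)$ and $s/m$ is minimax optimal, whatever the decay of the bias.

**Theorem 4.** *Let $V(y,a)=|y-a|$, $X=\mathbb N$, $Y=[-1,1]$, and let $\Phi(i)$ be the $i$-th unit vector of $\ell^2$. For every non-increasing $\varphi:(0,\infty)\to[0,\infty)$ and every estimator $w_{\mathbf z}$, there is a $\rho$ with $B\le\varphi$ such that*
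$$\mathbb E[\mathcal E(w_{\mathbf z})]-\mathcal E_*\ge\frac1{128}\min\Big\{1,\ \inf_{s>0}\Big(\varphi(s)+\frac sm\Big)\Big\}.$$

One pass with step-size $2s/m$ in (1), or the trivial output $0$, matches this bound up to a universal constant. Tikhonov regularization,
$$w_{\mathbf z,\lambda}=\arg\min_w\Big\{\mathcal E_{\mathbf z}(w)+\frac\lambda2\|w\|^2\Big\},$$
satisfies no analogue of Theorem 1.

**Theorem 5.** *For every $m$ there is a hinge loss problem with $\kappa=1$ and $B(s)=0$ for $s\ge512$, such that, with probability tending to one as $m\to\infty$,*
$$\inf_{\lambda>0}\mathcal E(w_{\mathbf z,\lambda})-\mathcal E_*\ge\frac1{128\sqrt m}.$$

On these problems, $1024$ passes with step-size $1/m$ give $\mathcal E(\widehat w_t)-\mathcal E_*\lesssim\nu/m$ with probability at least $1-\delta$, by (1). The separation is in the worst case over a class of problems. We do not claim that SGM is better on every distribution.

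### 3.5 Discussion and Proof Sketch

The analysis in [13] compares the iterates with one almost minimizer, and controls the sample error by stability [5] or by uniform convergence on a ball around the origin. We compare them with the moving point $u(s_{k-1})$, in two steps.

First, the squared distance between SGM and the flow stays of order $G^2(s_t^2/m+q_t)$. Converting this distance into risk by the Lipschitz property would be far too crude. Instead, we view the last part of the run as a new run started next to the flow. This costs the squared distance divided by the elapsed time, which is of order $\mathcal R_t$. Exchanging the roles of SGM and the flow gives the lower bound in (2).

The closest work in technique is that of Amir, Livni and Srebro [1]. Adapting the stability argument of [2], they showed that batch gradient descent stays near population gradient descent, and used uniform convergence around that trajectory. Our first step is a stochastic, logarithm-free version of their idea. Their risk bound retains the term $\|w\|^2/s_t$, which our second step removes. Empirical and population flows are also compared in [11], for statistical inference. The difficulty of finding the true bias-variance trade-off beyond least squares is noted in [23].

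For $\beta\le1$ the exponent in (3) is already in [9]. Under the growth condition of Proposition 1(b), the exponent $p/(2p-2)$ is known for multi-stage methods [7, 15]. To our knowledge, the two-sided comparison in Theorem 1, and the resulting optimal rates of plain SGM for an arbitrary bias, are new.

Several tools are borrowed. Offset processes come from [12] and were applied to early stopping in [22]. The moving comparator used for the last iterate follows [16, 25]. Proposition 1(b) is the classical Łojasiewicz argument [3], and Theorem 4 uses Assouad's method [21]. Algorithm 2 is in the spirit of the discrepancy principle, studied for SGM with least squares in [6].

# Appendices: Proofs

In Lemmas 1–5, $\nu\ge1$ is arbitrary and the step-sizes need not be monotone. We write $\Delta=\mathcal E-\mathcal E_{\mathbf z}$.

## A Basic Lemmas

Let $f:\mathcal F\to\mathbb R$ be convex and $G$-Lipschitz. We use the following facts from [4, Theorems 3.1 and 3.2]. There is a unique Lipschitz curve $u$ with $u(0)=0$ and $u'(s)\in-\partial f(u(s))$. Its right derivative exists and satisfies this inclusion at every $s\ge0$. The speed $\|u'(s)\|\le G$ is non-increasing, and
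$$f(u(s))-f(u(s'))=\int_s^{s'}\|u'(\tau)\|^2d\tau. \tag{4}$$
After the next lemma, $u$ denotes the flow of $\mathcal E$ and $\hat u$ the flow of $\mathcal E_{\mathbf z}$.

**Lemma 1.** *Let $s\le s'$, $w\in\mathcal F$ and $R=\|u(s)-u(s')\|$. Then*

*(a) $\|u(s')-w\|^2\le\|u(s)-w\|^2+2(s'-s)\big(f(w)-f(u(s'))\big)$;*

*(b) $\|u(\tau)-u(s')\|\le R$ for $\tau\in[s,s']$, and $R^2\le(s'-s)\big(f(u(s))-f(u(s'))\big)$;*

*(c) $(s'-s)\|u'(s')\|\le R\le(s'-s)\|u'(s)\|$.*

*Proof.* By convexity, $\frac{d}{d\tau}\|u(\tau)-w\|^2\le2(f(w)-f(u(\tau)))$. Since $f\circ u$ is non-increasing, integration gives (a).

For $w=u(s')$ and $\tau\le s'$, (4) bounds this derivative by $-2(s'-\tau)\|u'(s')\|^2$. This gives the first claims of (b) and (c). The remaining two follow from $R\le\int_s^{s'}\|u'\|$, using Cauchy–Schwarz and (4) for (b), and the monotonicity of the speed for (c). ∎

Let $\xi_k=\mathbb E[g_k\mid\mathbf z,j_1,\dots,j_{k-1}]-g_k$. Then $g_k+\xi_k\in\partial\mathcal E_{\mathbf z}(w_k)$, and expanding the square gives, for every $v$,
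$$\|w_{k+1}-v\|^2\le\|w_k-v\|^2-2\eta_k\big(\mathcal E_{\mathbf z}(w_k)-\mathcal E_{\mathbf z}(v)\big)+2\eta_k\langle\xi_k,w_k-v\rangle+G^2\eta_k^2. \tag{5}$$

**Lemma 2.** *Let each $h_k\in\mathcal F$ be a function of $(\mathbf z,j_1,\dots,j_{k-1})$, and let $a>0$. With probability at least $1-e^{-\nu}$, for all $j$,*
$$\sum_{k\le j}\langle\xi_k,h_k\rangle\le\frac1{2a}\sum_{k\le j}\|h_k\|^2+aG^2\nu .$$

*Proof.* Put $\theta=1/(aG^2)$. Since $|\langle g_k,h_k\rangle|\le G\|h_k\|$, Hoeffding's lemma shows that
$$\exp\sum_{k\le j}\big(\theta\langle\xi_k,h_k\rangle-\theta^2G^2\|h_k\|^2/2\big)$$
is a supermartingale starting at $1$. By the maximal inequality, it ever exceeds $e^\nu$ with probability at most $e^{-\nu}$. ∎

## B Sample Errors

For $v\in\mathcal F$ and a bounded, positive, invertible operator $A$, define
$$\Psi(v,A)=\sup_{w}\big\{\Delta(w)-\Delta(v)-\langle A(w-v),w-v\rangle\big\}\ge0 .$$
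We abbreviate $\Psi(v,\lambda I)$ to $\Psi(v,\lambda)$.

**Lemma 3.** *Let $\overline\Psi$ be a finite convex combination of variables $\Psi(v_k,A)$, with deterministic centers and weights.*

*(a) If $A=\lambda I$, then $\overline\Psi\le4G^2\nu/(\lambda m)$ with probability at least $1-2e^{-\nu}$.*

*(b) In general, with probability at least $1-e^{-\nu}$,*
$$\overline\Psi\lesssim\frac{a_0^2\nu}{m}\,\mathbb E\langle\Phi(x),A^{-1}\Phi(x)\rangle+\frac{G^2\nu^2\|A^{-1}\|}{m^2}.$$

*Proof.* Let $\sigma_i$ be independent Rademacher signs. Put $S=\sum_i\sigma_i\Phi(x_i)$ and $Q=a_0^2\langle S,A^{-1}S\rangle/m^2$. We first show that
$$\mathbb E\,\Gamma(\overline\Psi)\le\mathbb E\,\Gamma(Q)\quad\text{for every convex non-decreasing }\Gamma. \tag{6}$$
By convexity it suffices to treat one center $v$. Set
$$\phi_i(w)=\tfrac2m\big[V(y_i,\langle w,\Phi(x_i)\rangle)-V(y_i,\langle v,\Phi(x_i)\rangle)\big],\qquad\psi_i(w)=\tfrac{2a_0}m\langle w-v,\Phi(x_i)\rangle .$$
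Introduce an independent copy of the sample by Jensen's inequality, insert the signs, and assign half of the quadratic term to each sample. Convexity of $\Gamma$ then gives
$$\mathbb E\,\Gamma(\Psi(v,A))\le\mathbb E\,\Gamma\Big(\sup_w\Big\{\sum_i\sigma_i\phi_i(w)-\langle A(w-v),w-v\rangle\Big\}\Big).$$

As in the contraction principle [8], we replace $\phi_i$ by $\psi_i$ one index at a time. Condition on everything except $\sigma_i$, and let $p(w)$ collect the other terms. Put $\alpha_\pm=\sup(p\pm\phi_i)$ and $\alpha'_\pm=\sup(p\pm\psi_i)$. Since $|\phi_i|\le|\psi_i|$, we have $\max\alpha_\pm\le\max\alpha'_\pm$. By the Lipschitz property of the loss,
$$\alpha_++\alpha_-\le\sup_{w,w'}\{p(w)+p(w')+|\psi_i(w)-\psi_i(w')|\}=\alpha'_++\alpha'_- .$$
These two inequalities (weak majorization) imply $\Gamma(\alpha_+)+\Gamma(\alpha_-)\le\Gamma(\alpha'_+)+\Gamma(\alpha'_-)$. After all replacements the supremum equals $Q$, which proves (6).

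(a) Given $\mathbf z$, let $g$ be a standard Gaussian vector in the span of the $\Phi(x_i)$. Then
$$\mathbb E_\sigma e^{\|S\|^2/(4\kappa^2m)}=\mathbb E_g\mathbb E_\sigma e^{\langle g,S\rangle/(\kappa\sqrt{2m})}\le\mathbb E_ge^{\frac1m\sum_i\langle g,\Phi(x_i)\rangle^2/(4\kappa^2)}\le\frac1m\sum_i\mathbb E_ge^{\langle g,\Phi(x_i)\rangle^2/(4\kappa^2)}\le\sqrt2 .$$
Apply (6) with $\Gamma(a)=e^{\lambda ma/(4G^2)}$, and then Markov's inequality.

(b) By [18, Theorem 4.1], independent centered vectors $\zeta_i$ in a Hilbert space with $\|\zeta_i\|\le M$ satisfy
$$\Big(\mathbb E\Big\|\sum_i\zeta_i\Big\|^p\Big)^{1/p}\lesssim\Big(p\sum_i\mathbb E\|\zeta_i\|^2\Big)^{1/2}+pM,\qquad p\ge2.$$
With $\zeta_i=\sigma_iA^{-1/2}\Phi(x_i)$ and $p=2\nu$, this bounds $(\mathbb EQ^\nu)^{1/\nu}$ by the stated quantity. Apply (6) with $\Gamma(a)=a_+^\nu$, and then Markov's inequality. ∎

We now compare the iterates with the flows. Put
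$$u_k=u(s_{k-1}),\qquad d_k=w_k-u_k,\qquad D_t=\max_{k\le t+1}\|d_k\|,$$
and define $\hat D_t$ in the same way with $\hat u$ in place of $u$.

**Lemma 4.** *With probability at least $1-3e^{-\nu}$,*
$$D_t^2\le G^2\nu\,(128s_t^2/m+26q_t).$$
*With probability at least $1-e^{-\nu}$, $\hat D_t^2\le26G^2\nu q_t$.*

*Proof.* Both $w_k$ and $u_k$ move by at most $G\eta_k$ in one step. Lemma 1(a) with $w=w_{k+1}$ therefore gives
$$\|d_{k+1}\|^2\le\|w_{k+1}-u_k\|^2+2\eta_k\big(\mathcal E(w_k)-\mathcal E(u_k)\big)+4G^2\eta_k^2 .$$
Combining this with (5) for $v=u_k$,
$$\|d_{k+1}\|^2\le\|d_k\|^2+2\eta_k\big(\Delta(w_k)-\Delta(u_k)\big)+2\eta_k\langle\xi_k,d_k\rangle+5G^2\eta_k^2. \tag{7}$$
Let $\lambda=1/(8s_t)$ and $\overline\Psi=s_t^{-1}\sum_{k\le t}\eta_k\Psi(u_k,\lambda)$. By definition, $\Delta(w_k)-\Delta(u_k)\le\Psi(u_k,\lambda)+\lambda D_t^2$. Lemma 2 with $a=4q_t$ bounds all partial sums of $\eta_k\langle\xi_k,d_k\rangle$ up to time $t$ by $D_t^2/8+4G^2\nu q_t$.

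Sum (7) from $d_1=0$ and maximize over the endpoint. This yields
$$D_t^2\le2s_t\overline\Psi+D_t^2/4+D_t^2/4+13G^2\nu q_t ,$$
so $D_t^2\le4s_t\overline\Psi+26G^2\nu q_t$. Lemma 3(a) gives the first claim. For $\hat u$, the same computation gives (7) without the terms in $\Delta$, and the second claim follows. ∎

## C Excess Errors for Tail Averages

**Lemma 5.** *Fix $n\le t$ and let $v$ depend on $\mathbf z$ only. Put $b=s_t-s_{n-1}$ and $r=\max_{n\le k\le t}\|w_k-v\|$. With probability at least $1-e^{-\nu}$,*
$$\mathcal E_{\mathbf z}(\overline w_{n:t})-\mathcal E_{\mathbf z}(v)\le\frac{5r^2/8+5G^2\nu q_t}{b}.$$

*Proof.* Summing (5) over $n\le k\le t$ and using convexity,
$$b\big(\mathcal E_{\mathbf z}(\overline w_{n:t})-\mathcal E_{\mathbf z}(v)\big)\le\frac{r^2+G^2q_t}2+\sum_{k=n}^t\eta_k\langle\xi_k,w_k-v\rangle .$$
By Lemma 2 with $a=4q_t$, the last sum is at most $r^2/8+4G^2\nu q_t$. ∎

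*Proof of (1).* For deterministic $v$, we have $\Delta(\overline w_{n:t})-\Delta(v)\le\Psi(v,1/(8b))+r^2/(8b)$. By Lemmas 3(a) and 5, with probability at least $1-3e^{-\nu}$,
$$\mathcal E(\overline w_{n:t})-\mathcal E(v)\le\frac{3r^2/4+5G^2\nu q_t}b+\frac{32G^2\nu b}m. \tag{8}$$
Choose $n$ as in the definition of $\widehat w_t$, so that $\gamma s_t\le b\le s_t$. Take $v=u(s_t)$ and $R=\|u_n-v\|$. Lemma 1(b) gives
$$r\le R+D_t,\qquad R^2/b\le\mathcal E(u_n)-\mathcal E(v).$$
Since $\frac34(R+D_t)^2\le R^2+3D_t^2$, the term $\mathcal E(v)$ cancels in (8). On the event of Lemma 4 we obtain
$$\mathcal E(\widehat w_t)\le\mathcal E(u_n)+C\mathcal R_t .$$
The step-sizes are non-increasing, so $\eta_ns_n\le q_t$. Moreover $s_n>(1-\gamma)s_t\ge s_t/2$. Hence
$$\eta_n\le\frac{2q_t}{s_t},\qquad\mathcal E(u_n)-\mathcal E_*\le B(s_n)+G^2\eta_n\le B((1-\gamma)s_t)+\frac{2G^2q_t}{s_t}. \tag{9}$$
This proves (1) outside an event of probability at most $6e^{-\nu}$. ∎

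For the full average mentioned in Remark 1, take $n=1$ in (8) and let $v$ attain $\mathcal D(1/s_t)$. Lemma 1(a) gives $\|u_k-v\|^2\le2s_t\mathcal D(1/s_t)$ for $k\le t$. Hence $\mathcal E(\overline w_{1:t})-\mathcal E_*\lesssim\mathcal D(1/s_t)+\mathcal R_t$ with the same probability.

## D From Tail Averages to the Last Iterate

*Proof of (2).* Keep $n$ and $b$ from the proof of (1). Put $b_k=s_t-s_{k-1}$, so that $b_n=b$ and $b_t=\eta_t$. Define
$$v_n=u_t,\qquad h_k=w_k-v_k,\qquad v_{k+1}=v_k+\frac{\eta_k}{b_k}h_k .$$
For $n\le k<t$ we have $h_{k+1}=(b_{k+1}/b_k)h_k-\eta_kg_k$, and therefore
$$\frac{\|h_{k+1}\|^2}{b_{k+1}}\le\frac{\|h_k\|^2}{b_k}-\frac{\eta_k\|h_k\|^2}{b_k^2}-\frac{2\eta_k}{b_k}\langle g_k,h_k\rangle+\frac{G^2\eta_k^2}{b_{k+1}} .$$
By convexity,
$$\mathcal E_{\mathbf z}(v_{k+1})-\mathcal E_{\mathbf z}(v_k)\le\frac{\eta_k}{b_k}\big(\mathcal E_{\mathbf z}(w_k)-\mathcal E_{\mathbf z}(v_k)\big)\le\frac{\eta_k}{b_k}\langle g_k+\xi_k,h_k\rangle .$$
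Combine the two displays and sum over $n\le k<t$. Then add
$$\mathcal E_{\mathbf z}(w_t)-\mathcal E_{\mathbf z}(v_t)\le G\|h_t\|\le\frac{\|h_t\|^2}{2\eta_t}+\frac{G^2\eta_t}2 .$$
The result is
$$\mathcal E_{\mathbf z}(w_t)-\mathcal E_{\mathbf z}(u_t)\le\frac{\|w_n-u_t\|^2}{2b}+\frac{G^2\Lambda_t}2+\sum_{k=n}^{t-1}\Big(\frac{\eta_k}{b_k}\langle\xi_k,h_k\rangle-\frac{\eta_k\|h_k\|^2}{2b_k^2}\Big).$$
Apply Lemma 2 to the vectors $\eta_kh_k/b_k$ with $a=\eta_n$. Since $\eta_k\le\eta_n$, the last sum is at most $G^2\nu\eta_n$. By Lemma 1(b),
$$\frac{\|w_n-u_t\|^2}{2b}\le\frac{D_t^2+\|u_n-u_t\|^2}b\le\frac{D_t^2}b+\mathcal E(u_n)-\mathcal E(u_t).$$
By Lemma 3(a), $\Delta(w_t)-\Delta(u_t)\le4G^2\nu b/m+D_t^2/b$. Adding these bounds,
$$\mathcal E(w_t)\le\mathcal E(u_n)+\frac{2D_t^2}b+\frac{4G^2\nu b}m+G^2\nu\eta_n+\frac{G^2\Lambda_t}2 .$$
Lemma 4 and (9) give the upper bound in (2).

For the lower bound, apply Lemma 1(a) between the times $s_{t-1}$ and $(1+\gamma)s_t$, with $w=w_t$. It gives
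$$\mathcal E\big(u((1+\gamma)s_t)\big)\le\mathcal E(w_t)+\frac{D_t^2}{2\gamma s_t},$$
and Lemma 4 applies again.

The total failure probability for (1) and (2) is at most $9e^{-\nu}=\delta$. Integrating the tail bounds over $\delta$ gives the statements in expectation. ∎

## E Capacity Dependent Errors

*Proof of Theorem 2.* Write $s=s_t$, $\|h\|_H^2=\langle Hh,h\rangle$, $A=(H+s^{-1}I)/8$ and $v=u(s)$. Let $\overline\Psi=s^{-1}\sum_{k\le t}\eta_k\Psi(u_k,A)$. With probability at least $1-4e^{-\nu}$, the following all hold:

- $\overline\Psi\lesssim\epsilon_t$ and $\Psi(v,A)\lesssim\epsilon_t$, by Lemma 3(b);
- the bound of Lemma 2 for the vectors $\eta_kd_k$, with $a=4q_t$;
- the bound of Lemma 5 for $\widehat w_t$ and $v$.

Assumption 3 and the Lipschitz property imply $\|H\|\le2G/r_0$. Also, $G^2q_t\le s\epsilon_t\le cr_0^2$ gives $G\eta_k\le r_0/4$ when $c\le1/16$.

Suppose $\|d_k\|\le r_0/2$, and let $\tau\in[s_{k-1},s_k]$. The vector $h=w_{k+1}-u(\tau)$ is within $2G\eta_k$ of $d_k$. Hence $\|h\|\le r_0$ and
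$$\|h\|_H^2\ge\tfrac12\|d_k\|_H^2-4G^2\eta_k^2\|H\|\ge\tfrac12\|d_k\|_H^2-2G^2\eta_k .$$
Use Assumption 3 in place of convexity in Lemma 1(a). This adds $-\eta_k\|d_k\|_H^2+4G^2\eta_k^2$ to the right side of (7), and so
$$\|d_{k+1}\|^2\le\|d_k\|^2+2\eta_k\Psi(u_k,A)+\frac{\eta_k\|d_k\|^2}{4s}+2\eta_k\langle\xi_k,d_k\rangle+9G^2\eta_k^2 .$$
Let $j\le t+1$ be the first index with $\|d_j\|>r_0/2$, or $j=t+1$ if there is none. Summing as in Lemma 4,
$$\max_{k\le j}\|d_k\|^2\le4s\overline\Psi+34G^2\nu q_t\lesssim s\epsilon_t .$$
For small $c$ this is less than $r_0^2/4$. So no such index exists, and $D_t^2\lesssim s\epsilon_t$.

With $R$ and $r$ as in the proof of (1), Lemma 1(b) and (9) give $R^2\lesssim s\epsilon_t$. Thus $r^2\lesssim s\epsilon_t$, and $r\le r_0$ for small $c$. Lemma 5 and the definition of $\Psi(v,A)$ now yield
$$\mathcal E(\widehat w_t)-\mathcal E(v)\le C\epsilon_t+\tfrac18\|\widehat w_t-v\|_H^2 .$$
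By Assumption 3,
$$\|\widehat w_t-v\|_H^2\le\mathcal E(\widehat w_t)-\mathcal E(v)+r\|u'(s)\| .$$
By (4), $\|u'(s)\|^2\le2B(s/2)/s$, so $r\|u'(s)\|\lesssim\epsilon_t$. Rearranging and adding $\mathcal E(v)-\mathcal E_*\le B(s/2)$ finishes the proof. ∎

## F The Stopping Rule

*Proof of Theorem 3.* We regard the iteration as continuing after the algorithm stops. The step-sizes of stage $\ell$ sum to $\tau_\ell=2^{\ell-1}$. At the last index $t$ of that stage, $s_t=S_\ell:=2^\ell-1$ and
$$q_t=\sum_{i\le\ell}\frac{\tau_i^2}{im}\le\frac{\tau_\ell^2}{\ell m}\sum_{j\ge0}\frac{j+1}{4^j}\le\frac{2\tau_\ell^2}{\ell m}.$$
Let $s_*$ minimize $B(s)+s\varepsilon^2$ over $s\ge1$. Let $\bar s$ be the smallest $S_\ell$ that is at least $s_*+64B(s_*)/\varepsilon^2$, and put $v=u(\bar s)$. Then
$$B(\bar s)\le\bar s\varepsilon^2/64,\qquad\bar s\varepsilon^2\lesssim B(s_*)+s_*\varepsilon^2. \tag{10}$$

*Step 1: the good event.* For each stage $\ell$, apply the second claim of Lemma 4, and apply Lemma 5 to the iterates of the stage with center $\hat u(S_\ell)$. In both, use $\ell\nu$ in place of $\nu$. Also apply the first claim of Lemma 4 at time $\bar s$, and Lemma 3(a) to $\Psi(v,1/\bar s)$. The failure probability is at most $2\sum_\ell e^{-\ell\nu}+5e^{-\nu}\le\delta$.

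On the remaining event, $\hat D_t\le\tau_\ell\varepsilon$ at the end of each stage $\ell$, and $D_t\le\bar s\varepsilon$ when $s_t=\bar s$. In particular,
$$\|\hat u(\bar s)-v\|\le2\bar s\varepsilon,\qquad\Psi(v,1/\bar s)\le\bar s\varepsilon^2/64. \tag{11}$$
The displacement of SGM during stage $\ell$ is $-\tau_\ell$ times the mean subgradient. Put $R_\ell=\|\hat u(S_\ell)-\hat u(S_{\ell-1})\|$. By Lemma 1(c):

- if the stopping test fails at stage $\ell$, then $R_\ell>\tau_\ell\varepsilon$ and $\|\hat u'(S_{\ell-1})\|>\varepsilon$;
- if it succeeds, then $R_\ell\le5\tau_\ell\varepsilon$ and $\|\hat u'(S_\ell)\|\le5\varepsilon$.

*Step 2: the empirical flow after time $\bar s$.* By (10) and (11), for all $w$,
$$\mathcal E_{\mathbf z}(w)-\mathcal E_{\mathbf z}(v)\ge-\bar s\varepsilon^2/32-\|w-v\|^2/\bar s .$$
The right side is at least $-\bar s\varepsilon^2/8$ when $\|w-v\|\le\bar s\varepsilon/4$. Convexity along rays from $v$ extends this to
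$$\mathcal E_{\mathbf z}(w)-\mathcal E_{\mathbf z}(v)\ge-\bar s\varepsilon^2/8-\tfrac\varepsilon2\|w-v\|\qquad\text{for all }w. \tag{12}$$
Lemma 1(a), applied to $\hat u$ from time $\bar s$ with $w=v$, together with (11) and (12), gives
$$\mathcal E_{\mathbf z}(\hat u(2\bar s))\le\mathcal E_{\mathbf z}(v)+2\bar s\varepsilon^2,\qquad\|\hat u(T)-v\|\lesssim T\varepsilon\quad\text{for }T\ge\bar s. \tag{13}$$

*Step 3: the stopping time.* Suppose the test fails at a stage $\ell$ with $T:=S_{\ell-1}>2\bar s$. The speed of $\hat u$ then exceeds $\varepsilon$ on $[0,T]$. By (4), the decrease $K=\mathcal E_{\mathbf z}(\hat u(2\bar s))-\mathcal E_{\mathbf z}(\hat u(T))$ satisfies
$$K\ge\varepsilon^2(T-2\bar s),\qquad K\ge\varepsilon\|\hat u(T)-\hat u(2\bar s)\| .$$
The second inequality, (12) and (13) give $K\le C\bar s\varepsilon^2+K/2$. The first then gives $T\lesssim\bar s$.

The algorithm therefore stops at a stage $L$ with $S_L\lesssim\bar s$. By (10) and the minimality of $s_*$, we have $\bar s\lesssim1+|V|_0m/G^2$. This bounds the number $L(L+1)/2$ of passes.

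*Step 4: the risk.* By Step 1 and Lemma 1(b), the iterates of stage $L$ lie within $6\tau_L\varepsilon$ of $\hat u(S_L)$. Lemma 5 gives
$$\mathcal E_{\mathbf z}(\widetilde w)\le\mathcal E_{\mathbf z}(\hat u(S_L))+C\tau_L\varepsilon^2 .$$
Let $T=\max\{S_L,2\bar s\}\lesssim\bar s$. On $[S_L,T]$, the curve $\hat u$ moves by at most $5\varepsilon T$ and its empirical risk decreases by at most $25\varepsilon^2T$. Hence (13) yields
$$\|\widetilde w-v\|\lesssim\bar s\varepsilon,\qquad\mathcal E_{\mathbf z}(\widetilde w)-\mathcal E_{\mathbf z}(v)\lesssim\bar s\varepsilon^2 .$$
By (11), $\Delta(\widetilde w)-\Delta(v)\lesssim\bar s\varepsilon^2$. So $\mathcal E(\widetilde w)-\mathcal E_*\le B(\bar s)+C\bar s\varepsilon^2$, and (10) concludes the proof. ∎

## G Explicit Convergence Rates

*Proof of Proposition 1.* (a) Lemma 1(a) on $[0,s]$ gives $\mathcal E(u(s))\le\mathcal E(w)+\|w\|^2/(2s)$ for every $w$.

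(b) Lemma 1(a), with $w$ the minimizer of least norm, gives $\|u(s)\|\le2\operatorname{dist}(0,W_*)$. By convexity,
$$B\le\|u'\|\operatorname{dist}(u,W_*)\le\|u'\|(B/\mu)^{1/p}.$$
Thus $B'=-\|u'\|^2\le-\mu^{2/p}B^{2-2/p}$ almost everywhere. Integration gives the claim for $p=2$, and $B(s)\le\big((1-2/p)\mu^{2/p}s\big)^{-p/(p-2)}$ for $p>2$.

(c) For $|a|\le M$ we have $\mathbb E|\zeta-a|=M/2+a^2/(2M)$. Hence
$$\mathcal E(w)-\mathcal E_*=\frac{\langle\Sigma(w-w_*),w-w_*\rangle}{2M}\qquad\text{when }\|w-w_*\|\le\|w_*\|+1 .$$
It follows that $u(s)=w_*-e^{-s\Sigma/M}w_*$. If $w_*=\Sigma^{(\beta-1)/2}h$, then
$$B(s)\le\frac{\|h\|^2}{2M}\sup_{a\ge0}a^\beta e^{-2sa/M}=O(s^{-\beta}).$$
The same formula verifies Assumption 3 with $H=\Sigma/(2M)$ and $r_0=1$. Here $\mathcal N(s)=2M\operatorname{tr}[\Sigma(\Sigma+2Ms^{-1}I)^{-1}]$, which is $O(s^\alpha)$ when the eigenvalues are $O(j^{-1/\alpha})$ with $0<\alpha<1$. ∎

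*Proof of Corollaries 1–3.* After $P$ passes with $\eta_k=1/m$, we have
$$s_t=P,\qquad q_t/s_t=1/m,\qquad\Lambda_t\le(2+\log(Pm))/m .$$
Theorem 1 then gives Corollary 1. In Corollary 3, $\epsilon_t=O(\nu^2P^{-\beta})$ and $s_t\epsilon_t=O(\nu^2P^{1-\beta})\to0$, so Theorem 2 applies.

In Corollary 2, both schedules satisfy $\eta m/2\le s_t\le\eta m$ and $q_t/s_t\le\eta$. For the decaying schedule, put $j=m-k+1\ge2$. Then
$$\frac{\eta_k^2}{s_t-s_k}=\frac{2\eta j}{m(j-1)}\le\frac{4\eta}m,$$
so $\Lambda_t\le5\eta$. Theorem 1 gives the result. ∎

## H Lower Bounds

*Proof of Theorem 4.* Let $r$ be the minimum in the statement. We may assume $r>0$. Set
$$S=\frac{mr}2,\qquad d=\lceil S^2/m\rceil\le m,\qquad h=\frac14\sqrt{\frac dm}\le\frac14,\qquad\omega=\frac{Sh}d\le\frac14 .$$
Then $\varphi(S)\ge r-S/m=r/2$ and $h\omega=r/32$. For $\sigma\in\{\pm1\}^d$, define $\rho_\sigma$ by taking $x$ uniform on $[d]$ and $y=\pm\sigma_x\omega$ with probabilities $(1\pm h)/2$.

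The conditional risk of a prediction $a\in[-\omega,\omega]$ at the point $i$ is $\omega-h\sigma_ia$. Its minimum over $\mathbb R$ is attained at $\sigma_i\omega$. So the $i$-th coordinate of the flow is $\sigma_i\omega\min\{1,s/S\}$, and
$$B(s)=h\omega(1-s/S)_+\le\varphi(s).$$

A prediction with $\sigma_ia\le0$ has conditional excess risk at least $h\omega$. If $\sigma$ and $\sigma'$ differ in one coordinate, then
$$\mathrm{KL}(\rho_\sigma^m,\rho_{\sigma'}^m)=\frac md\,h\log\frac{1+h}{1-h}\le\frac{3mh^2}d=\frac3{16}.$$
By Pinsker's inequality, their total variation distance is below $1/2$. For uniformly random $\sigma$, any estimator therefore has $\sigma_ia\le0$ at the point $i$ with probability at least $1/4$. Averaging over $i$, some $\rho_\sigma$ has expected excess risk at least $h\omega/4=r/128$. ∎

*Proof of Theorem 5.* Let $V(y,a)=(1-ya)_+$, $\mathcal F=\mathbb R^2\oplus\mathbb R^{m+1}$ and $\mu=1/(8\sqrt m)$. The distribution has two parts.

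- Three points have features $(\frac14,\frac14)$, $(\frac18,0)$ and $(0,1)$ in $\mathbb R^2$. Their masses are $\frac14$, $\frac14-\mu$ and $\mu$, and their label is $+1$.
- Each point $i\in[m]$ has feature $(e_0+e_i)/\sqrt2$, where $e_0,\dots,e_m$ is the standard basis of $\mathbb R^{m+1}$. Its mass is $1/(2m)$, and its label is $+1$ with probability $3/4$ and $-1$ otherwise.

At a point of the second part, the conditional risk equals $1-a/2$ on $[-1,1]$ and is minimal at $a=1$. Its excess is at least $|a-1|/4$ for every $a$.

*The flow.* The two blocks evolve separately. In the second block, all predictions equal $s(1+1/m)/8$ until they reach $1$, and then remain there.

In the first block, the coordinates $(u^1,u^2)$ are non-decreasing. While $u^1+u^2<4$, both speeds are at least $1/16$, and the speed of $u^1$ is at most $3/32$. So the sum reaches $4$ by time $32$, and at that moment $u^2\ge8/5$. The speed of $u^1$ is at least $1/64$ while $u^1<8$. All three losses therefore vanish by time $512$.

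Thus $B(s)=0$ for $s\ge512$. Moreover, the excess risk of any $w$ is the mean of its conditional excess risks.

*The sample.* Call $i\in[m]$ *isolated* if it is drawn exactly once, with label $-1$. The expected fractions of unseen and isolated points of $[m]$ tend to $e^{-1/2}>1/2$ and $e^{-1/2}/8>1/16$. Changing one observation changes each count by at most two. By McDiarmid's and Chebyshev's inequalities, with probability tending to one:

- at least $m/2$ points of $[m]$ are unseen;
- at least $m/16$ are isolated;
- the point with feature $(0,1)$ is drawn at most $2\mu m$ times.

We work on this event. Write $w=w_{\mathbf z,\lambda}$ and $f(x)=\langle w,\Phi(x)\rangle$. The optimality condition is
$$\lambda w=\frac1m\sum_j\theta_jy_j\Phi(x_j),\qquad\theta_j\in[0,1],$$
where $\theta_j=1$ if $y_jf(x_j)<1$ and $\theta_j=0$ if $y_jf(x_j)>1$.

*The case $\lambda\ge4\mu$.* The first block $(\alpha_1,\alpha_2)$ of $w$ is non-negative. If $\alpha_1\le4$, the point $(\frac18,0)$ contributes at least $1/16$ to the excess risk. Otherwise $\theta_j=0$ at the point $(\frac14,\frac14)$, and hence $\alpha_2\le2\mu/\lambda\le1/2$. The point $(0,1)$ then contributes at least $\mu/2=1/(16\sqrt m)$.

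*The case $\lambda<4\mu$.* All unseen points share the prediction $f_0=\langle w,e_0\rangle/\sqrt2$. At an isolated point $i$, either $f(i)\le-1$, or
$$f(i)=f_0-\frac1{2\lambda m}\le f_0-\frac1{\sqrt m}.$$
In both cases $|f(i)-1|+|f_0-1|\ge1/\sqrt m$. Pair $\lceil m/16\rceil$ isolated points with distinct unseen points. These pairs contribute at least
$$\frac m{16}\cdot\frac1{2m}\cdot\frac1{4\sqrt m}=\frac1{128\sqrt m}$$
to the excess risk. ∎
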